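# Robust pricing of options on the best of many assets under a variation budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeMarzo, Kremer and Mansour bound the price of a call using only a cap on the stock's realized quadratic variation. We treat an option on the best of any number of assets, which may jump simultaneously, and derive a closed pricing formula. We assume a known cap on the joint variation of relative prices and no limit on the number of trading dates. Moves are measured in a Euclidean-type norm that reduces to theirs for a stock and a bond. For a class of variation measures that includes the quadratic variation of midpoint returns, the formula is the exact super-replication price at all initial prices and strikes. An explicit long-only strategy attains it. When the quadratic variation of log returns is capped at $q^2$, the price lies between the formula at $q$ and the formula at $q+q^3/24$, whatever the number of assets. It equals the former if $d\ge3$ assets start at the same price and $q\le2\ln(d-1)$. For one stock, our bound is strictly below the gradient bound at every strike and has the optimal leading constant at the money.

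*JEL classification:* C73; D81; G13

*Keywords:* Regret minimization; Super-replication; Rainbow options; Quadratic variation; Perturbed leader

## 1. Introduction

A line of work in game theory and online learning prices options by means of regret bounds. A strategy that never falls far behind the better of a stock and a bond hedges a call, so its cost caps the call's price. DeMarzo, Kremer and Mansour (2016), henceforth DKM, built such strategies from those of Hannan (1957) and Blackwell (1956). Their main bound (their Proposition 6) states that if the squared log returns of a stock sum to at most $q^2$, then a call with spot price $S$ and strike $K$ is worth at most

$$\sqrt{SK}\,\exp\Big(\tfrac12\sqrt{2q^2+\ln^2(S/K)}\Big)-K.\tag{1}$$

They also show that their strategy is not optimal, and they compute the optimal bound numerically.

This leaves open how to describe an optimal hedge, and how to handle several stocks, where the numerical recursion gains a dimension with each asset. We address both questions with one function. For prices $S=(S_1,\dots,S_d)$ and independent random variables $U_1,\dots,U_d$, uniform on $(0,1)$, let

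$$W(S,q)=e^{q}\,E\Big[\max_i S_iU_i^{\theta}\Big],\qquad \theta=e^q-1.\tag{2}$$

The expectation is a sum of $d$ elementary terms. We use it to price the claim paying $\max_iS_i$, when the total variation of the path is known not to exceed that of a single move of size $q$. Section 2.1 defines size and variation. Our results are as follows.

1) For a class of variation measures that includes the quadratic variation of midpoint returns, the super-replication price is exactly $W(S,q)$ for all $d$, $S$ and $q$. We give an optimal hedge and asymptotically worst-case paths (Propositions 4–6).

2) For the quadratic variation of log returns, the price lies between $W(S,q)$ and $W(S,q+q^3/24)$ for all $d$ and $S$ (Proposition 6). If $d\ge3$ assets start at price one and $q\le2\ln(d-1)$, it is exactly $de^q/(e^q+d-1)$ (Proposition 7).

3) For a stock and a bond, under DKM's assumption, our bound is smaller than (1) even when $2q^2$ there is replaced by $q^2$. The at-the-money leading term falls from $q/\sqrt2$ to the optimal $q/2$ (Proposition 8).

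4) In the additive game with the same quadratic budget, we obtain the exact minimax regret for any number of actions and any head starts. Our measure of size is the smallest suitably normalized seminorm for which this formula holds (Propositions 9 and 10).

The upper bounds hold for each number of trading dates. The lower bounds, and therefore exactness, require that this number be unrestricted.

### 1.1. Relationship to regret minimization and martingale inequalities

When payoffs are bounded period by period, explicit minimax solutions have been found for small numbers of actions. See Gravin et al. (2016) for two and three actions, and Calder and Drenska (2026) and Bayraktar et al. (2026) for the continuum limit with five. Koolen (2013) describes the attainable regret vectors for two actions. A budget on the whole path defines a different game, and we solve it for every number of actions.

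Our hedge is a form of following the perturbed leader (Hannan, 1957; Kalai and Vempala, 2005). Here exponential noise is subtracted from cumulative payoffs, and its scale is set by the unspent budget.

We verify the hedge through a one-period inequality, as in Burkholder's method (Osękowski, 2012) and in DKM's Proposition 7. The closest result in probability is that of Stolyarov et al. (2021). They maximize $Ef(M_\infty)$ over real martingales with bounded square function, for smooth $f$ with unimodal second derivative. The two-action case of our additive formula is in substance a limiting case of their theorem. Their method is scalar and additive, and we do not use it.

### 1.2. Relationship to earlier price bounds

Options on the maximum were priced in the lognormal model by Stulz (1982) and Johnson (1987). Regret-based bounds originate with DeMarzo et al. (2006). Gofer and Mansour (2011) extend them to exotic options, with an additional bound on single-period returns. Xue et al. (2023) use a momentum strategy to tighten the call bound for common parameter values. Abernethy et al. (2012, 2013) recover the Black–Scholes price from adversarial games in which jumps vanish in the limit. Table 1 places our results among these.

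**Table 1.** Assumptions and conclusions.

| Study | Price paths | Conclusion |
|---|---|---|
| Stulz; Johnson | lognormal | exact price, several assets |
| Abernethy et al. | vanishing jumps | limiting price, one stock |
| Gofer–Mansour; Xue et al. | adversarial, with jumps | upper bounds |
| DKM | variation budget, with jumps | bounds and numerical optimum, one stock |
| This paper | joint variation budget, with jumps | any number of assets; exact under condition (7), two-sided bounds for log returns |

For $d=2$, the function $W$ is the lower bound in DKM's Proposition 10, which they propose as an approximation. Our worst-case paths extend their drift-and-jump construction. Related Poisson processes are extremal in dynamic information acquisition; see Chen and Zhong (2025) and, for a many-state version aimed at the leading states, the preprint arXiv:2510.09859. The main new step here is the matching upper bound, Proposition 3.

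## 2. Perturbed-leader strategies and option bounds

### 2.1. A trading model with many assets

There are $d\ge2$ assets. A *price path* is a finite sequence $S(0),\dots,S(N)$ in $(0,\infty)^d$, of any length. Its log returns are $r_i(n)=\ln\big(S_i(n)/S_i(n-1)\big)$. A strategy chooses holdings $H(n)\in\mathbb R^d$ as a function of $S(0),\dots,S(n-1)$. It is self-financing: its wealth satisfies $G(n-1)=H(n)\cdot S(n-1)$ and $G(n)=H(n)\cdot S(n)$.

For a set $\Phi$ of paths, the *super-replication price* $V(S\mid\Phi)$ is the infimum of $G(0)$ over strategies with $G(N)\ge\max_iS_i(N)$ on every path in $\Phi$ that starts at $S$. One asset may be a bond with constant price $K$. In that case $V-K$ is the super-replication price of a call with strike $K$ on the best of the other assets.

For a nonempty set $A$ of assets, let $\bar r_A$ be the average of $r$ over $A$, and let $D_A(r)=\sum_{i\in A}(r_i-\bar r_A)^2$. We omit the subscript when $A$ contains every coordinate. The *size* $\|r\|$ of a move is defined by

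$$\|r\|^2=\max_{|A|\ge2}\frac{1}{|A|-1}\sum_{\substack{i,j\in A\\ i<j}}(r_i-r_j)^2=\max_{|A|\ge2}\frac{|A|}{|A|-1}\,D_A(r).\tag{3}$$

Size is the largest cross-sectional dispersion within any group of assets. It depends only on relative prices, and it has the following properties.

- If only one log price moves, by $v$, the size is $|v|$. For a stock and a bond it is thus the absolute log return used by DKM.
- The size is at least $\max_ir_i-\min_ir_i$, with equality when $d\le3$.
- For every $d$, we have $D(r)\le\|r\|^2\le2D(r)\le2\sum_ir_i^2$.

A *cost* is a continuous, strictly increasing function $c$ on $[0,\infty)$ with $c(v)=o(v)$ as $v\to0$. For $q>0$, let

$$\Phi_c(q)=\Big\{\text{paths with }\sum_nc(\|r(n)\|)\le c(q)\Big\}.\tag{4}$$

We will use three costs, each equal to $v^2+O(v^4)$:

$$c_{\log}(v)=v^2,\qquad c_{\rm hyp}(v)=8\ln\cosh(v/2),\qquad c_{\rm mid}(v)=4\tanh^2(v/2).\tag{5}$$

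We write $\Phi_{\log}$, $\Phi_{\rm hyp}$ and $\Phi_{\rm mid}$ for the corresponding sets. For a stock and a bond, the first cost gives DKM's quadratic variation. The second gives eight times the excess growth of the equally weighted rebalanced portfolio (Fernholz, 2002). The third gives the quadratic variation of midpoint returns, since a move of the stock from $s$ to $s'$ costs

$$\Big(\frac{s'-s}{(s'+s)/2}\Big)^2.\tag{6}$$

Our formula will be exact under the following condition:

$$c_{\rm hyp}(v)/c(v)\ \text{ is nondecreasing on }(0,q].\tag{7}$$

It holds trivially for $c_{\rm hyp}$. It also holds for $c_{\rm mid}$, because the ratio is then $-\ln(1-u)/u$ with $u=\tanh^2(v/2)$.

### 2.2. The perturbed-leader trading strategy

Let $I$ be the index that attains the maximum in (2). For $q>0$ it is almost surely unique. Our hedge holds

$$\Delta_i(S,q)=e^q\,E\big[U_i^\theta\,\mathbf 1\{I=i\}\big]\tag{8}$$

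shares of asset $i$, at total cost $\Delta(S,q)\cdot S=W(S,q)$.

The function $W$ is continuous for $q\ge0$ and homogeneous of degree one in $S$. Since $e^qE[U_i^\theta]=1$, it satisfies $W(S,q)\ge\max_iS_i$, with equality at $q=0$.

To compute it, write $x_i=\ln S_i$ and define

$$A(y)=\{i:x_i>y\},\qquad g(y)=\sum_i(x_i-y)^+,\qquad z(y)=e^{\,y-g(y)/\theta}.\tag{9}$$

**Proposition 1.** *For $q>0$,*

$$S_i\Delta_i=\frac{1+\theta}{\theta}\int_{-\infty}^{x_i}z(y)\,dy.\tag{10}$$

*Order the assets so that $S_1\ge\dots\ge S_d$. Put $z_j=S_j\prod_{i<j}(S_j/S_i)^{1/\theta}$ and $z_{d+1}=0$. Then*

$$S_i\Delta_i=(1+\theta)\sum_{j=i}^d\frac{z_j-z_{j+1}}{j+\theta},\qquad W(S,q)=\sum_{j=1}^d\frac{\theta(1+\theta)}{(j-1+\theta)(j+\theta)}\,z_j.\tag{11}$$

**Proof.** The variable $x_i+\theta\ln U_i$ has distribution function $e^{-(x_i-y)^+/\theta}$. Hence $Y=\max_i(x_i+\theta\ln U_i)$ satisfies

$$P(Y\le y)=e^{-g(y)/\theta},\qquad P(Y\in dy,\ I=i)=\theta^{-1}e^{-g(y)/\theta}\,\mathbf 1\{y<x_i\}\,dy.\tag{12}$$

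This gives (10).

Set $x_{d+1}=-\infty$. We have $z(x_j)=z_j$, and $z'=(1+j/\theta)z$ on $(x_{j+1},x_j)$. The integral of $z$ over that interval is therefore $\theta(z_j-z_{j+1})/(j+\theta)$, which proves the first formula in (11). The second follows by adding over $i$ and summing by parts. □

### 2.3. Performance over one period

We must show that after any move the hedge is worth enough to buy the next hedge. The difficulty comes from simultaneous moves. The following inequality controls them. Its proof shows that, for a given dispersion of returns, an equally weighted portfolio becomes most concentrated when a single asset rises. The quadratic interpolation it uses is a classical device from moment problems (Karlin and Studden, 1966).

**Proposition 2.** *Let $\delta,\eta\in\mathbb R^l$ satisfy $D(\delta)\le1-1/l$, $\sum_i\eta_i=1$ and $\sum_i\eta_i^2\le1$. Then for all $v\ge0$,*

$$\sum_i\eta_ie^{v\delta_i}\le\frac{e^v}{e^v+l-1}\sum_ie^{v\delta_i}.\tag{13}$$

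**Proof.** The case $l=1$ is trivial, so let $l\ge2$. Put $p_i=e^{v\delta_i}/\sum_je^{v\delta_j}$, $u=(1/l,\dots,1/l)$ and $\kappa=\sqrt{1-1/l}$. Write $|\cdot|$ for the Euclidean norm. Since $|p-u|^2=|p|^2-1/l<\kappa^2$, we have $|p-u|=s\kappa$ for some $s\in[0,1)$. Let

$$a=\frac1l+s\kappa^2,\qquad b=\frac{1-s}{l},\qquad p^*=(a,b,\dots,b)=u+s(e_1-u).$$

The vectors $p$ and $p^*$ have the same sum and the same sum of squares.

Since $|\eta-u|\le\kappa$, the Cauchy–Schwarz inequality gives

$$\eta\cdot p=1/l+(\eta-u)\cdot(p-u)\le a.$$

The same argument with a coordinate vector in place of $\eta$ shows that $p_i\le a$ for all $i$. As $a+(l-1)b=1$, it remains to prove that $a/b\le e^v$. This is clear if $s=0$, so assume $s>0$.

The function $f(t)=(t-1/l)\ln t$ has $f'''(t)=-t^{-2}-2/(lt^3)<0$. Let $Q$ be the polynomial of degree at most two that agrees with $f$ at $a$ and $b$ and has $Q'(b)=f'(b)$. For $0<t\le a$, the Hermite remainder formula gives, for some $\xi>0$,

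$$f(t)-Q(t)=\tfrac16f'''(\xi)(t-b)^2(t-a)\ge0.$$

Consequently

$$\sum_if(p_i)\ge\sum_iQ(p_i)=\sum_iQ(p_i^*)=\sum_if(p_i^*)=s\kappa^2\ln(a/b).$$

On the other hand, Cauchy–Schwarz gives

$$\sum_if(p_i)=v\sum_i(p_i-1/l)(\delta_i-\bar\delta)\le vs\kappa^2.$$

Thus $\ln(a/b)\le v$. □

**Proposition 3.** *Let $S,S'\in(0,\infty)^d$ and $\bar v=\|\ln S'-\ln S\|$. Suppose that $q>0$ and $q'\ge0$ satisfy*

$$\cosh(q/2)=\cosh(\bar v/2)\cosh(q'/2).\tag{14}$$

*Then $\Delta(S,q)\cdot S'\ge W(S',q')$.*

The idea is to hold the destination $(S',q')$ fixed and move the starting point away from it, raising the starting budget just enough to pay for the move. The value of the starting hedge at the destination can only increase.

**Proof.** If $\bar v=0$, then $S'$ is a multiple of $S$ and $q'=q$, so equality holds. Assume $\bar v>0$. We may also assume $q'>0$, since the case $q'=0$ then follows by continuity with $S$ and $S'$ fixed.

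Let $\delta=(\ln S'-\ln S)/\bar v$. By (3),

$$D_A(\delta)\le1-1/|A|\quad\text{for every nonempty }A.\tag{15}$$

For $v\in[0,\bar v]$, define $x=x(v)$, $\sigma=\sigma(v)>0$ and $\theta=\theta(v)$ by

$$x=\ln S'-v\delta,\qquad\cosh(\sigma/2)=\cosh(v/2)\cosh(q'/2),\qquad\theta=e^\sigma-1.$$

Let a dot denote differentiation in $v$. Then $\sigma\ge v$ and

$$\dot\sigma=\frac{\tanh(v/2)}{\tanh(\sigma/2)}\in[0,1],\qquad\dot\theta=(1+\theta)\dot\sigma.\tag{16}$$

Put $F(v)=\Delta(e^{x},\sigma)\cdot S'$. Then $F(0)=W(S',q')$ and $F(\bar v)=\Delta(S,q)\cdot S'$. It suffices to show that $F$ is nondecreasing.

*Step 1: the derivative.* Substituting $y=x_i-s$ in (10) gives

$$\Delta_i=\int_0^\infty\frac{1+\theta}{\theta}\exp\Big(-s-\frac1\theta\sum_j(x_j-x_i+s)^+\Big)ds.$$

Since $\theta$ is bounded away from zero, the integrand is Lipschitz in $v$ with constant $O((1+s)e^{-s})$. At each $v$ it is differentiable in $v$ for all but finitely many $s$. So $F$ is Lipschitz, and we may differentiate under the integral.

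With $y=x_i-s$, $A=A(y)$ and $k=|A|$, the logarithmic derivative of the integrand is

$$\frac1\theta\Big[\frac{\dot\theta\,g(y)}{\theta}-\dot\sigma-k(\delta_i-\bar\delta_A)\Big].$$

Let $R_i=e^{v\delta_i}$, so that $S_i'=R_ie^{x_i}$. For a nonempty set $B$, define

$$T_B=\sum_{i\in B}R_i(\delta_i-\bar\delta_B),\qquad\mu_B=\frac{\sum_{i\in B}R_i}{|B|+\theta}.$$

Multiplying $\dot\Delta_i$ by $S'_i$ and summing over $i$, we obtain

$$\dot F=\frac{1+\theta}{\theta^2}\int_{-\infty}^{\max_ix_i}z(y)\Big[\dot\theta\,\mu_A\Big(1+\frac k\theta\Big)g(y)-k\big(T_A+\dot\sigma\bar R_A\big)\Big]dy.\tag{17}$$

*Step 2: a comparison between nested sets.* We claim that

$$T_A+\dot\sigma\bar R_A\le\dot\theta\,\mu_B\quad\text{whenever }\emptyset\ne A\subseteq B.\tag{18}$$

Let $k=|A|$, $l=|B|$ and $\phi_l(t)=le^t/(e^t+l-1)$. The right side of (18) equals $\dot\sigma\,\phi_l(\sigma)\bar R_B$.

Define $\eta_i=\delta_i-\bar\delta_A+1/k$ on $A$, and $\eta_i=0$ on $B\setminus A$. Then $\sum\eta_i=1$, and $\sum\eta_i^2=D_A(\delta)+1/k\le1$ by (15). Again by (15), Proposition 2 applies to the coordinates in $B$. It gives $T_A+\bar R_A\le\phi_l(v)\bar R_B$, that is,

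$$T_A\le\big(\phi_l(v)-1\big)\bar R_B-\big(\bar R_A-\bar R_B\big).\tag{19}$$

The ratio

$$\frac{\phi_l(t)-1}{\tanh(t/2)}=\frac{(l-1)(e^t+1)}{e^t+l-1}$$

is nondecreasing in $t>0$ for every integer $l\ge1$. Together with (16), this yields $\phi_l(v)-1\le\dot\sigma(\phi_l(\sigma)-1)$.

Suppose first that $\bar R_B\le\bar R_A$. Since $\dot\sigma\le1$, (19) implies

$$T_A\le\dot\sigma\big(\phi_l(\sigma)-1\big)\bar R_B-\dot\sigma\big(\bar R_A-\bar R_B\big),$$

which is (18). This case includes $B=A$. If instead $\bar R_B>\bar R_A$, then (18) follows from the case $B=A$, because $\phi_l(\sigma)\ge\phi_k(\sigma)$.

*Step 3: summation by parts.* For $y<\max_ix_i$, let $\nu(y)=\min\{\mu_B:B\supseteq A(y)\}$. In (17) we have $\mu_A\ge\nu$, and (18) gives $T_A+\dot\sigma\bar R_A\le\dot\theta\nu$. Differentiating in $y$, we also have $(zg)'=z\,[(1+k/\theta)g-k]$. Therefore

$$\dot F\ge\frac{(1+\theta)\dot\theta}{\theta^2}\int_{-\infty}^{\max_ix_i}\nu(y)\,(zg)'(y)\,dy.$$

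At the given $v$, order the assets so that $x_1\ge\dots\ge x_d$. Let $\nu_j$ be the minimum of $\mu_B$ over $B\supseteq\{1,\dots,j\}$, so that $\nu_1\le\dots\le\nu_d$. Let $h_j=z(x_j)g(x_j)\ge0$. Then $h_1=0$, and we set $h_{d+1}=0$, which is the limit of $zg$ at $-\infty$. The last integral equals

$$\sum_{j=1}^d\nu_j(h_j-h_{j+1})=\sum_{j=2}^d(\nu_j-\nu_{j-1})h_j\ge0.$$

Hence $\dot F\ge0$. □

### 2.4. The price bound

Along a path in $\Phi_{\rm hyp}(q)$, define the unspent budget $q(n)\ge0$ by

$$c_{\rm hyp}(q(n))=c_{\rm hyp}(q)-\sum_{m\le n}c_{\rm hyp}(\|r(m)\|).$$

At date $n$, the *perturbed-leader strategy* puts the fraction $S_i\Delta_i/W$ of its wealth in asset $i$, with $\Delta$ and $W$ evaluated at $(S(n),q(n))$. Once $q(n)=0$, it stops trading. It never sells short, and its weights depend neither on $N$ nor on its own past performance.

**Proposition 4.** *Started with wealth $W(S(0),q)$, the perturbed-leader strategy satisfies*

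$$G(n)\ge W(S(n),q(n))\ge\max_iS_i(n)$$

*at every date of every path in $\Phi_{\rm hyp}(q)$.*

**Proof.** We use induction on $n$. If $q(n)>0$, the holdings are $\Delta(S(n),q(n))$ multiplied by $G(n)/W(S(n),q(n))\ge1$. Consecutive budgets satisfy (14), so Proposition 3 gives the claim at date $n+1$. If $q(n)=0$, the next move multiplies all prices by a common factor, and both $G$ and $W$ are multiplied by that factor. □

## 3. Optimal bounds

### 3.1. Worst-case price paths

The hardest paths to hedge are simple. The leading asset declines in small steps, which use almost no budget. Each asset that it reaches joins the decline. At a random time one of the leaders jumps up and spends nearly the whole budget.

**Proposition 5.** *For every cost $c$, we have $V(S\mid\Phi_c(q))\ge W(S,q)$. This remains true if we admit only paths on which at most one price changes per period. It also remains true if we admit only paths on which asset $d$ has a constant price.*

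**Proof.** Fix $a\in(0,q)$ and $L>0$. Use the notation (9) and (12) with $\theta=e^a-1$. For $\varepsilon>0$, let

$$N=\lceil L/\varepsilon\rceil,\qquad\alpha=\frac{\theta}{\theta+1-e^{-\varepsilon}}.$$

Generate a random path with $N$ periods as follows. In each period, select the asset with the highest price, breaking ties by index. With probability $\alpha$ its price is multiplied by $e^{-\varepsilon}$. Otherwise its price jumps by the factor $e^a$, and all prices stay constant afterwards.

By the choice of $\alpha$, prices form a martingale on a finite tree. Every path costs at most $c(a)+Nc(\varepsilon)$, which is below $c(q)$ for small $\varepsilon$. Self-financing wealth is also a martingale. Hence every super-replicating strategy costs at least $E[M]$, where $M=\max_iS_i(N)$.

Fix $y$ with $g(y)<L$, and let $n(y)=\sum_i\lceil(x_i-y)^+/\varepsilon\rceil$. Exactly $n(y)$ declines are needed to bring all log prices to $y$ or below, and $n(y)\le N$ for small $\varepsilon$. A jump in one of the first $n(y)$ periods gives $M>e^{a+y}$. Thus, as $\varepsilon\to0$,

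$$P(M>e^{a+y})\ge1-\alpha^{n(y)}\longrightarrow1-e^{-g(y)/\theta}=P(Y>y).$$

Since $E[M]=\int e^{a+y}P(M>e^{a+y})\,dy$, Fatou's lemma gives

$$V(S\mid\Phi_c(q))\ge\int_{\{g<L\}}e^{a+y}P(Y>y)\,dy.$$

As $L\to\infty$, the right side tends to $e^aE[e^Y]=W(S,a)$. Letting $a\uparrow q$ proves the first two assertions.

For the third, multiply each vector $S(n)$ by $S_d(0)/S_d(n)$. This makes the price of asset $d$ constant and leaves all sizes unchanged. Holdings that are self-financing and super-replicating on the rescaled paths have both properties on the original paths, at the same initial cost. □

### 3.2. The optimal bound

We can now state the main result. By Proposition 5, it holds whether or not one of the assets is a bond.

**Proposition 6.** *Let $d\ge2$, $S\in(0,\infty)^d$ and $q>0$.*

*(a) If the cost $c$ satisfies (7), and in particular if $c=c_{\rm hyp}$ or $c=c_{\rm mid}$, then*

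$$V(S\mid\Phi_c(q))=W(S,q),$$

*and the perturbed-leader strategy attains this price.*

*(b) Define $\hat q>0$ by $\cosh(\hat q/2)=e^{q^2/8}$. Then $q\le\hat q\le q+q^3/24$, and*

$$W(S,q)\le V(S\mid\Phi_{\log}(q))\le W(S,\hat q)\le W(S,q+q^3/24).\tag{20}$$

**Proof.** Both lower bounds come from Proposition 5.

(a) On a path in $\Phi_c(q)$, every move has size $v\le q$. By (7), it satisfies $c_{\rm hyp}(v)\le c(v)\,c_{\rm hyp}(q)/c(q)$. Summing over moves gives $\Phi_c(q)\subseteq\Phi_{\rm hyp}(q)$, and Proposition 4 applies.

(b) We have $c_{\rm hyp}(v)\le v^2$ and $c_{\rm hyp}(\hat q)=q^2$. Hence $q\le\hat q$ and $\Phi_{\log}(q)\subseteq\Phi_{\rm hyp}(\hat q)$, so Proposition 4 gives the middle inequality. With $s=q^2/4$,

$$\frac{d\hat q}{dq}=\sqrt{\frac{s}{1-e^{-s}}}\le\sqrt{1+s}\le1+\frac{q^2}{8}.$$

Integration gives $\hat q\le q+q^3/24$. Finally, $W$ is nondecreasing in $q$ by (a), because the sets $\Phi_{\rm hyp}(q)$ are nested. □

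Part (a) also describes every attainable regret guarantee. Suppose all prices and initial wealth equal one, and let $\beta\in(0,\infty)^d$. Under (7), an investor can ensure $G(N)\ge\max_i\beta_iS_i(N)$ on $\Phi_c(q)$ if and only if $W(\beta,q)\le1$.

The gap in part (b) is small. For $q=20\%$ we have $\hat q\approx20.017\%$, whatever the strikes and the number of assets.

### 3.3. Exact at-the-money prices for log returns

With three or more equally priced assets, the gap in (20) can be closed, and a weaker assumption suffices. Let

$$q_{ij}^2=\sum_n\big(r_i(n)-r_j(n)\big)^2$$

be the ordinary realized quadratic variation of $\ln(S_i/S_j)$. Let $\Psi(q)$ be the set of paths with $\sum_{i<j}q_{ij}^2\le(d-1)q^2$. By (3), $\Phi_{\log}(q)\subseteq\Psi(q)$.

**Proposition 7.** *If $d\ge3$, $S=(1,\dots,1)$ and $0<q\le2\ln(d-1)$, then*

$$V(S\mid\Phi_{\log}(q))=V(S\mid\Psi(q))=\frac{de^q}{e^q+d-1}.$$

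The hedge buys and holds every asset and shorts the equally weighted rebalanced portfolio. The threshold $2\ln(d-1)$ is the extremal point in the inequality of Kearns and Saul (1998). We prove the monotonicity that we need.

**Proof.** By (11), the stated value is $W(S,q)$. In view of Proposition 5, it suffices to super-replicate on $\Psi(q)$ at this cost. Define

$$\gamma(r)=\ln\Big(\frac1d\sum_ie^{r_i}\Big)-\bar r,\qquad\rho(v)=\ln\frac{e^v+d-1}{d}-\frac vd.$$

Suppose $D(\delta)=1-1/d$. Proposition 2 with $\eta_i=\delta_i-\bar\delta+1/d$ gives $\frac{d}{dv}\gamma(v\delta)\le\rho'(v)$. Integrating, we find

$$\gamma(r(n))\le\rho(v_n),\qquad\text{where }v_n^2=\frac d{d-1}D(r(n)).$$

On $\Psi(q)$ we have $\sum_nv_n^2\le q^2$.

We next show that $\rho(v)/v^2$ is nondecreasing on $(0,v^*]$, where $v^*=2\ln(d-1)$. Let $\psi=v\rho'-2\rho$. Then $\psi(0)=\psi'(0)=0$, and

$$\psi''=v\,p(1-p)(1-2p),\qquad p=\frac{e^v}{e^v+d-1}.$$

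So $\psi$ is convex, and hence nonnegative, on $[0,v^*/2]$, and it is concave on $[v^*/2,v^*]$. Since $\rho'(v^*)=1-2/d$ and $\rho(v^*)=v^*(1/2-1/d)$, we have $\psi(v^*)=0$. Thus $\psi\ge0$ on $[0,v^*]$, as required. It follows that $\sum_n\gamma(r(n))\le\rho(q)$.

Let $Z$ be the final value of one dollar kept in equal weights. Let $\Gamma$ be the geometric mean of the final prices, and let $\theta=e^q-1$. Then

$$Z=\Gamma\exp\Big(\sum_n\gamma(r(n))\Big)\le\Gamma e^{\rho(q)}=\frac{d+\theta}{d}\,e^{-q/d}\,\Gamma.$$

Fix $j$. Apply the inequality of arithmetic and geometric means to the final prices, with the $j$th multiplied by $e^{-q}$:

$$d\,e^{-q/d}\,\Gamma\le\sum_iS_i(N)-\frac{\theta}{1+\theta}S_j(N).$$

Combining the last two displays gives

$$\max_jS_j(N)\le\frac{1+\theta}{\theta}\Big(\sum_iS_i(N)-\frac{d^2}{d+\theta}Z\Big).$$

The right side is the payoff of a self-financing strategy whose initial cost is $d(1+\theta)/(d+\theta)$. □

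For example, take two stocks and a bond, all priced at one. For $q\le\ln4$, the optimal bound for an at-the-money call on the better stock is exactly $2(e^q-1)/(e^q+2)$.

The restriction $d\ge3$ is necessary. For $d=2$, let the first move multiply one price by $1\pm t$ with equal probabilities, and apply Proposition 5 to the remaining budget. With $b=\tanh(q/2)$, expanding (11) gives

$$V\big((1,1)\mid\Phi_{\log}(q)\big)\ge1+b+\frac{1-b^2}{8}\Big(\frac1b-\frac2q\Big)t^2+O(t^3).$$

Since $b<q/2$, this exceeds $W((1,1),q)=1+b$ for small $t>0$.

### 3.4. Comparison with the gradient bound

Now consider one stock with price $S$ and a bond with price $K$. Let $C=V((S,K)\mid\Phi_{\log}(q))-K$ be the optimal call bound under DKM's assumption. Define

$$C_b=(S-K)^++b\sqrt{SK}\,\exp\Big(-\frac{|\ln(S/K)|}{2b}\Big).$$

**Proposition 8.** *For $S,K,q>0$, let $b_-=\tanh(q/2)$ and $b_+=\sqrt{1-e^{-q^2/4}}$. Then*

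$$C_{b_-}\le C\le C_{b_+}<\sqrt{SK}\,\exp\Big(\tfrac12\sqrt{q^2+\ln^2(S/K)}\Big)-K.\tag{21}$$

*In particular, $C=q/2+O(q^3)$ when $S=K=1$.*

**Proof.** For $d=2$, (11) reads $W-K=C_{\tanh(q/2)}$. Since $\tanh(\hat q/2)=b_+$, the first two inequalities follow from (20). The first is DKM's Proposition 10.

Let $u=\frac12|\ln(S/K)|$, so that $C_b+K=\sqrt{SK}\,(e^u+be^{-u/b})$. Because $\operatorname{arsinh}t\le t$ for $t\ge0$,

$$be^{-u/b}\le be^{-\operatorname{arsinh}(u/b)}=\sqrt{u^2+b^2}-u\le e^{\sqrt{u^2+b^2}}-e^u.$$

The last inequality in (21) follows because $b_+<q/2$. The final assertion holds because $b_\pm=q/2+O(q^3)$. □

Table 2 shows the size of the improvement. It matters most far out of the money: as $K\to\infty$, the expression (1) tends to infinity, whereas $C_{b_+}$ decays like a power of $K$.

**Table 2.** Call bounds for $S=100$ and $q=10\%$.

| Strike | Lower bound $C_{b_-}$ | Upper bound $C_{b_+}$ | Gradient bound (1) |
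|---|---|---|---|
| 100 | 4.9958 | 4.9969 | 7.3271 |
| 110 | 2.0185 | 2.0193 | 4.2165 |
| 130 | 0.4123 | 0.4126 | 2.3405 |

### 3.5. Additive payoffs and the choice of norm

We return to the setting of Hannan and Blackwell. In period $n$ an agent picks a probability vector $p(n)$ over $d$ actions and then observes a payoff vector $\pi(n)$. The agent knows that $\sum_n\|\pi(n)\|^2\le q^2$. Given head starts $x\in\mathbb R^d$, let $X(n)=x+\sum_{m\le n}\pi(m)$. The agent's *regret* is

$$\max_iX_i(N)-\sum_np(n)\cdot\pi(n).$$

Let $\sigma_n=\big(q^2-\sum_{m\le n}\|\pi(m)\|^2\big)^{1/2}$ be the unspent budget.

**Proposition 9.** *Order the head starts so that $x_1\ge\dots\ge x_d$, and put $t_j=\sum_{i<j}(x_i-x_j)$. The smallest regret that the agent can guarantee is*

$$w(x,q)=E\max_i\big(x_i+q+q\ln U_i\big)=x_1+q\sum_{j=2}^d\frac{e^{-t_j/q}}{j(j-1)}.\tag{22}$$

*It is attained by letting $p_i(n+1)$ be the probability that $i$ maximizes $X_i(n)+\sigma_n\ln U_i$, with any choice allowed when $\sigma_n=0$. No smaller guarantee is possible even if each $\pi(n)$ has at most one nonzero coordinate.*

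**Proof.** Suppose $q_\varepsilon/\varepsilon\to q$ as $\varepsilon\to0$. Expanding (2) and (11) shows that $\varepsilon^{-1}\ln W(e^{\varepsilon x},q_\varepsilon)$ converges to each of the two expressions in (22). They are therefore equal.

Fix a payoff sequence and consider the prices $e^{\varepsilon X(n)}$. They form a path in $\Phi_{\log}(\varepsilon q)\subseteq\Phi_{\rm hyp}(q_\varepsilon)$, where $c_{\rm hyp}(q_\varepsilon)=\varepsilon^2q^2$. Let $p^\varepsilon(n)$ be the portfolio weights of the perturbed-leader strategy with budget $q_\varepsilon$.

Hoeffding's (1963) lemma states that $\ln Ee^\xi\le E\xi+\ell^2/8$ whenever $\xi$ takes values in an interval of length $\ell$. The log return of the strategy in period $n$ is thus at most $\varepsilon\,p^\varepsilon(n)\cdot\pi(n)+\varepsilon^2\|\pi(n)\|^2/8$. By Proposition 4,

$$\max_iX_i(N)-\sum_np^\varepsilon(n)\cdot\pi(n)\le\varepsilon^{-1}\ln W(e^{\varepsilon x},q_\varepsilon)+\varepsilon q^2/8.$$

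As $\varepsilon\to0$, the strategy's unspent budget at date $n$, divided by $\varepsilon$, tends to $\sigma_n$. If $\sigma_n>0$, then $p^\varepsilon(n+1)\to p(n+1)$ by (8) and dominated convergence. If $\sigma_n=0$, all coordinates of $\pi(n+1)$ are equal and the weights do not matter. So the stated rule guarantees $w(x,q)$.

Conversely, suppose a rule guarantees regret $\lambda$ on sequences with at most one nonzero coordinate per period. Use its probabilities as portfolio weights, with initial wealth $e^{\varepsilon\lambda}$. By Jensen's inequality,

$$\ln G(N)\ge\varepsilon\lambda+\varepsilon\sum_np(n)\cdot\pi(n)\ge\varepsilon\max_iX_i(N).$$

Proposition 5 gives $e^{\varepsilon\lambda}\ge W(e^{\varepsilon x},\varepsilon q)$. Letting $\varepsilon\to0$ yields $\lambda\ge w(x,q)$. □

The next result explains the definition (3). No move can be assigned a smaller size without invalidating the formula.

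**Proposition 10.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^d$ with $\|e_i\|_*\le1$ for all $i$. Suppose $\|\delta\|_*<\|\delta\|$ for some $\delta$. Then, for some $x$, the agent cannot guarantee regret $w(x,1)$ under the budget $\sum_n\|\pi(n)\|_*^2\le1$.*

**Proof.** Choose a set $A$ of size $k\ge2$ with $D_A(\delta)>(1-1/k)\|\delta\|_*^2$. Let $w_A\le w$ denote (22) computed from the coordinates in $A$ alone.

For an ordered vector $\xi\in\mathbb R^A$, adding one coordinate at a time gives

$$\sum_{j=2}^k\frac{t_j}{j(j-1)}=\xi_1-\bar\xi_A,\qquad\sum_{j=2}^k\frac{t_j^2}{j(j-1)}=D_A(\xi).$$

Expanding the exponentials in (22), we obtain, uniformly for $q$ near one,

$$w_A(\xi,q)=\bar\xi_A+q(1-1/k)+\frac{D_A(\xi)}{2q}+O(|\xi|^3).$$

Let $x_i=0$ on $A$ and $x_i=-L$ elsewhere, and suppose that regret $\lambda$ can be guaranteed. Take $\pi(1)=\pm s\delta$ with $s>0$ small, and put $q'=(1-s^2\|\delta\|_*^2)^{1/2}$. The last assertion of Proposition 9 gives

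$$\lambda\pm s\,p(1)\cdot\delta\ge w(x\pm s\delta,q')\ge w_A(\pm s\delta,q').$$

Averaging over the two signs,

$$\lambda\ge1-\frac1k+\frac{s^2}{2}\Big[D_A(\delta)-\Big(1-\frac1k\Big)\|\delta\|_*^2\Big]+O(s^3).$$

For a fixed small $s$, the right side exceeds $1-1/k$ and does not depend on $L$. But $w(x,1)\to1-1/k$ as $L\to\infty$. □

## 4. Concluding remarks

Under a joint variation budget satisfying (7), the robust price of an option on the best of many assets is a sum of $d$ terms. The price and the hedge can be computed after sorting the current prices. Simultaneous jumps are allowed, but they do not raise the price above that generated by a slow decline of the leaders followed by one jump.

**Limits of the results** Our hedge needs to know the budget, as does the tuned strategy behind (1). DKM's gradient strategies also carry a guarantee on paths that exceed the anticipated variation, and we make no claim about such paths. Our budget is shared among the assets. Separate caps on each stock's variation imply a joint cap, and hence an upper bound, but we do not claim that this bound is sharp.

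**Open questions** For log returns, we have determined the price exactly only in the setting of Proposition 7. Elsewhere we have the bounds (20). It would be useful to characterize the initial prices at which the lower bound in (20) is attained. Another question is whether the formula survives when the maximum over groups in (3) is taken after summing over time. The assumption would then involve only the pairwise realized variances $q_{ij}^2$.
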